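# Residual and cost bounds for two-phase inner solves in the inexact implicitly restarted Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the two-phase strategy of Xue and Elman for the linear systems in the inexact implicitly restarted Arnoldi (IRA) method with exact shifts. The first phase builds an approximate solution from stored solutions, and the second solves a correction equation. The known bound on the first-phase residual assumes that the stored solutions are exact, and it involves an angle for which no estimate was available. For general non-Hermitian pencils we determine this angle exactly in that setting. We then allow inexact stored solutions, and we bound the residual by singular values of the transformed operator, earlier inner residuals, and subdiagonal entries computed by IRA. Let $\delta$ be the inner tolerance and $L=\log(1/\delta)$. Suppose that the singular values decay algebraically, that certain norm bounds and a separation condition on Ritz values hold, and that enough solutions are stored. Then a run of $O(L)$ steps, stopped no later than when the eigenvalue residual reaches order $\delta$, needs $O(L^2/\log L)$ digits of residual reduction in all its second phases together. For a least squares first phase this order cannot be improved. For Hermitian operators and exact solves, a monotonicity theorem bounds the angle under a condition on the initial cycle alone.

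**Key words.** inexact implicitly restarted Arnoldi method, tuning, inner iterations, singular values

**AMS subject classifications.** 65F15, 65F10, 65F18

## 1. Introduction

Eigenvalues of a large pencil $Av=\lambda Bv$ near a given point are commonly computed by applying the IRA method [13] to a shift-invert or Cayley operator. Every Arnoldi step then requires the solution of a linear system. When these systems are solved iteratively, their cost usually dominates the computation. This paper concerns how much of that cost can be saved by storing earlier solutions.

Two devices for reducing the inner work have been studied extensively. The first is to relax the inner tolerance as the eigenvalue residual decreases [12]. The second is to tune the preconditioner so that it is exact on a chosen subspace. Freitag and Spence [8] combined the two for IRA, and GMRES bounds that explain tuning for inverse iteration are given in [7].

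Xue and Elman [15] proposed tuning on the solutions from several IRA cycles, within a two-phase algorithm. Their main result [15, Theorem 3.4] states that the first phase leaves a relative residual of size $O(s_p)$. Here $s_p$ is the sine of the angle between the current Arnoldi vector and the span of $p$ earlier ones. The result leaves two questions open. First, it gives no estimate of $s_p$. A recursion $\tan\varphi_p=\nu_p\sin\varphi_{p-1}$ is derived for the angle, and linear decay is seen in experiments, but the authors note that they have no upper bound for $\nu_p$. Second, the result assumes that all earlier systems were solved exactly, which the algorithm does not do. We know of no later work that settles either question.

Initial guesses from stored solutions are also used in time stepping [5]. Guido, Kressner, and Ricci [9] proved rapid decay of the resulting residual when the solutions are exact samples of an analytic function. That theory does not apply here, since consecutive Arnoldi vectors are orthogonal.

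In this paper we address both questions. For exact solves, Theorem 3.3 gives a product formula for $s_p$. Our main result, Theorem 3.4, covers inexact solves and any pencil with $A$ nonsingular, provided IRA does not break down. If the solutions from the last $r$ steps are stored, the first-phase residual is at most
$$
K\,\frac{\|B\|\,\sigma_1\cdots\sigma_r+2(3\mu)^r\epsilon}{h_1\cdots h_r}.
$$
Here the $\sigma_t$ are singular values of the transformed operator, the $h_t$ are subdiagonal entries already computed by IRA, $\epsilon$ measures the earlier inner residuals, and $\mu$ is a norm bound. The constant $K$ is at most one for the least squares form of the first phase.

Our second goal is to turn this into a bound on the inner work. Under a separation condition on Ritz values, we bound the products of the $h_t$ from below by ratios of eigenvalue residuals. With algebraic decay of the $\sigma_t$ and the further hypotheses of Corollary 4.3, the average number of digits that an inner solve must gain falls from order $L$ to $O(L/\log L)$. Theorem 5.2 shows that this order is attained by the least squares first phase, because of the errors in the stored solutions. For Hermitian operators and exact solves, Theorem 4.4 replaces the separation condition by a condition on the initial cycle.

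Several of our tools have precedents. Collecting all restart cycles in one Hessenberg relation is due to Eiermann, Ernst, and Güttel [2, 3]. The bound on products of Arnoldi subdiagonal entries by singular values is Moret's [10]. A one-step relation between the subdiagonal entries for orthogonal and nonorthogonal Krylov bases appears in [11, equation (16)]. Theorem 4.4 extends a monotonicity property that goes back to Forsythe [6], and its proof adapts an argument from [4, Theorem 3.3]. Those results, and the recent resolution of Forsythe's conjecture [1], concern iterations that retain no Ritz vectors.

Section 2 reviews the algorithm. Section 3 analyzes the first phase, and section 4 the cost of the second. Section 5 treats sharpness, and section 6 concludes.

## 2. Review: Inexact IRA and the two-phase strategy

Norms are Euclidean or spectral unless marked otherwise. Arithmetic is exact apart from the residuals of the inner solves. We write the transformed operator as $\mathcal A=A^{-1}B$, which covers both spectral transformations after $A$ and $B$ are redefined.

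Fix $z_0\in\mathbb C$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathcal A-z_0I$, continued by zeros. The natural choice is $z_0=0$ for shift-invert. For the Cayley operator it is $z_0=1$, since that operator is the identity plus a multiple of a shift-invert operator.

Let $m>k\ge1$ be the orders of the Arnoldi decomposition before and after a restart, and put $d=m-k$. In cycle $i=0,1,\dots$ the method holds
$$
Y_t^{(i)}=U_t^{(i)}H_t^{(i)}+h_{t+1,t}^{(i)}u_{t+1}^{(i)}e_t^T,\qquad k\le t\le m. \tag{2.1}
$$
The matrix $U_{t+1}^{(i)}$ has orthonormal columns, $H_t^{(i)}$ is upper Hessenberg, and $Y_t^{(i)}$ is the computed approximation to $\mathcal AU_t^{(i)}$. We assume that there is no breakdown, so that all subdiagonal entries can be taken positive.

A restart with exact shifts [13, 14] produces $Q\in\mathbb C^{m\times k}$ with orthonormal columns such that
$$
\begin{gathered}
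H_m^{(i)}Q=QH_k^{(i+1)},\qquad h_{m+1,m}^{(i)}e_m^TQ=h_{k+1,k}^{(i+1)}e_k^T,\\
U_k^{(i+1)}=U_m^{(i)}Q,\qquad Y_k^{(i+1)}=Y_m^{(i)}Q,\qquad u_{k+1}^{(i+1)}=u_{m+1}^{(i)}.
\end{gathered}\tag{2.2}
$$
We set
$$
R_i=h_{k+1,k}^{(i)},\qquad \gamma_i=\prod_{t=k+1}^m h_{t+1,t}^{(i)}.
$$
Thus $R_i$ is the estimated eigenvalue residual norm at the start of cycle $i$. Throughout, $\mu$ is a common upper bound for $\|\mathcal A\|$, $\|BA^{-1}\|$, $\sigma_1$, and all $\|Y_t^{(i)}\|$. Every subdiagonal entry is at most $\mu$.

In step $(i,j)$, where $0\le j<d$, the system to be solved is $Ay=b$ with $b=Bu_{k+j+1}^{(i)}$. A *window* of $l\le i$ previous cycles is described as follows. Put $r=ld+j$ and $p=k+r$. Let
$$
v_0=u_{k+1}^{(i-l)},\ v_1,\ \dots,\ v_r=u_{k+j+1}^{(i)}
$$
be the Arnoldi vectors in order of generation. Let $x_t$ be the computed solution for the right-hand side $Bv_t$, and let $h_t$ be the subdiagonal entry produced together with $v_t$. Define
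$$
V=[U_k^{(i-l)},v_0,\dots,v_r],\qquad X=[Y_k^{(i-l)},x_0,\dots,x_{r-1}],
$$
and let $V_p$ consist of the first $p$ columns of $V$. By (2.2), enlarging $l$ can only enlarge $\operatorname{range}(X)$.

**Algorithm 1.** Two-phase solution of $Ay=b$ to tolerance $\delta$ [15].

1. Choose a matrix $M$ with $MAX=X$. Let $y_1$ be the multiple of $Mb$ with the smallest residual.
2. Solve $Az=b-Ay_1$ by any method, so that $y=y_1+z$ satisfies $\|b-Ay\|\le\delta\|b\|$.

In [15], $M$ is the inverse of a tuned preconditioner. The least squares variant considered there corresponds to $M=X(AX)^\dagger$. Put
$$
K=\|I-AM\|,\qquad \rho=\operatorname{dist}\big(b,\operatorname{range}(AX)\big),\qquad s_p=\operatorname{dist}\big(v_r,\operatorname{range}(V_p)\big).
$$
Since $I-AM$ annihilates $AX$,
$$
\|b-Ay_1\|\le\|(I-AM)b\|\le K\rho. \tag{2.3}
$$
For the least squares variant, $K\le1$ and $\|b-Ay_1\|=\rho$.

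If all earlier solves are exact, then $AX=BV_p$ and $\rho\le\|B\|s_p$. Together with (2.3), this is the residual estimate of [15, Theorem 3.4].

## 3. Analysis of the first phase

### 3.1. A Hessenberg relation across restarts

Assume $r\ge1$. We partition $c\in\mathbb C^{p+1}$ into groups $c_0,c_1,\dots,c_r$. The group $c_0\in\mathbb C^{k+1}$ corresponds to the columns $[U_k^{(i-l)},v_0]$ of $V$, and for $t\ge1$ the scalar $c_t$ corresponds to $v_t$. Define
$$
\|c\|_*=\|c_0\|+\sum_{t=1}^r2^{t/2}|c_t|.
$$
If $c$ is supported on the groups $0,\dots,t$, the Cauchy–Schwarz inequality gives
$$
\|c\|_*\le2^{(t+1)/2}\|c\|. \tag{3.1}
$$
We identify $\mathbb C^p$ with the vectors in $\mathbb C^{p+1}$ whose last entry is zero. The purpose of the weights is to make the following bound independent of the number of restarts.

**Lemma 3.1.** *There is an upper Hessenberg matrix $G\in\mathbb C^{(p+1)\times p}$ with $X=VG$. Its subdiagonal consists of $h_{2,1}^{(i-l)},\dots,h_{k+1,k}^{(i-l)}$ followed by $h_1,\dots,h_r$. If $\zeta\in\mathbb C$ and $\|Y_t^{(a)}-\zeta U_t^{(a)}\|\le\omega$ for all decompositions in the window, then*
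$$
\|Gc-\zeta c\|_*\le2\omega\|c\|_*\qquad(c\in\mathbb C^p). \tag{3.2}
$$

*Proof.* Each basis $U_{t+1}^{(a)}$, $t\ge k$, formed in the window equals $VC$ for some $C$ with orthonormal columns. Moreover, the last column of $C$ is the coordinate vector of the newest Arnoldi vector, and the other columns involve only older vectors. Indeed, this holds initially. It is preserved by an Arnoldi step, which appends a coordinate vector to $C$, and by a restart, which multiplies $C$ by $\operatorname{diag}(Q,1)$.

Take the first $k+1$ columns of $G$ from (2.1) with $t=k+1$ in cycle $i-l$, padded with zeros. Each later solution has the form $x_t=VC\eta$, where $\eta$ is the new Hessenberg column and $VC$ is the basis just after that step. Take $C\eta$ as the corresponding column of $G$. This gives $X=VG$ and the stated structure.

Let $c\in\mathbb C^p$ be supported on the single group $t$. Then $Gc-\zeta c$ is supported on the groups $0,\dots,t+1$. For $t=0$ its Euclidean norm is $\|(Y_{k+1}^{(i-l)}-\zeta U_{k+1}^{(i-l)})c_0\|$. For $t\ge1$ it is $|c_t|\,\|x_t-\zeta v_t\|$, because both $C$ and $VC$ have orthonormal columns. In either case it is at most $\omega\|c\|$, and (3.1) yields
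$$
\|Gc-\zeta c\|_*\le2^{(t+2)/2}\omega\|c\|=2\omega\|c\|_*.
$$
Summing over the groups proves (3.2). ∎

The next lemma is essentially from [10].

**Lemma 3.2.** *Let $\hat h_1,\hat h_2,\dots$ be the subdiagonal entries of the exact unrestarted Arnoldi process for $\mathcal A$ and a unit vector $v$, set to zero from a breakdown on. Then*
$$
\hat h_{a+1}\cdots\hat h_{a+r}\le\sigma_1\cdots\sigma_r\qquad(a\ge0).
$$
*Moreover, there is a monic polynomial $f$ of degree $r$, with zeros of modulus at most $\|\mathcal A\|$, such that*
$$
\|f(\mathcal A)v\|=\operatorname{dist}\big(\mathcal A^rv,\mathcal K_r(\mathcal A,v)\big)=\hat h_1\cdots\hat h_r.
$$

*Proof.* For the inequality we may assume that its left side is nonzero. If $\hat u_t$ are the Arnoldi vectors, the matrix
$$
[\hat u_{a+2},\dots,\hat u_{a+r+1}]^*(\mathcal A-z_0I)[\hat u_{a+1},\dots,\hat u_{a+r}]
$$
is upper triangular with diagonal $\hat h_{a+1},\dots,\hat h_{a+r}$. Its $t$th singular value is at most $\sigma_t$. Taking determinants gives the inequality.

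For the second assertion, let $f$ be the characteristic polynomial of the $r\times r$ Hessenberg matrix. Its zeros are Ritz values, and $f(\mathcal A)v=\hat h_1\cdots\hat h_r\hat u_{r+1}$. If there is a breakdown, use the last available characteristic polynomial times a power of $z$, so that $f(\mathcal A)v=0$. ∎

### 3.2. The angle for exact solves

We first work under the assumption of [15].

**Theorem 3.3.** *Suppose that all earlier solves are exact. Let $\hat h_t$ be the subdiagonal entries of the unrestarted Arnoldi process started from $u_1^{(i-l)}$. Then*
$$
s_p=\prod_{t=1}^r\frac{\hat h_{k+t}}{h_t}\le\prod_{t=1}^r\frac{\sigma_t}{h_t}. \tag{3.3}
$$

*Proof.* Write $u=u_1^{(i-l)}$. Lemma 3.1 gives $\mathcal AV_p=VG$. Since $G$ is unreduced, $\operatorname{range}(V_p)=\mathcal K_p(\mathcal A,u)$ and
$$
\mathcal A^pu\in\hat h_1\cdots\hat h_k\,h_1\cdots h_r\,v_r+\mathcal K_p(\mathcal A,u).
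$$
Here we used that the first $k$ subdiagonal entries of $G$ are $\hat h_1,\dots,\hat h_k$. Take distances from $\mathcal K_p(\mathcal A,u)$ and apply Lemma 3.2. ∎

In the notation of [15], it follows that $\nu_p=\hat h_p/(h_r\cos\varphi_p)$ whenever $\nu_p$ is defined. The angle therefore shrinks precisely when the unrestarted process has a smaller subdiagonal entry than the restarted one.

### 3.3. The residual for inexact solves

With inexact solves, $\operatorname{range}(V_p)$ is no longer a Krylov subspace of $\mathcal A$, and $\operatorname{range}(AX)$ differs from $\operatorname{range}(BV_p)$. As $V_p$ may be extremely ill conditioned, we avoid perturbing these subspaces and construct a good combination of the stored solutions directly.

Let $\epsilon$ be the largest value of $\|BU_t^{(a)}-AY_t^{(a)}\|$ over the decompositions computed so far in the window. The following is our main theorem.

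**Theorem 3.4.** *For arbitrary errors in the earlier solves, the first phase of Algorithm 1 satisfies*
$$
\|b-Ay_1\|\le K\rho\le K\,\frac{\|B\|\,\sigma_1\cdots\sigma_r+2(3\mu)^r\epsilon}{h_1\cdots h_r}. \tag{3.4}
$$
*The fraction may also be evaluated for any shorter window $l'\le l$ with $l'd+j\ge1$.*

*Proof.* Put $E=BV_p-AX$. The first $k+1$ columns of $E$ form a matrix of norm at most $\epsilon$, and each remaining column has norm at most $\epsilon$. Hence
$$
\|Ec\|\le\epsilon\|c\|_*\qquad(c\in\mathbb C^p). \tag{3.5}
$$
Let $f(z)=\prod_{t=1}^r(z-\theta_t)$ be the polynomial of Lemma 3.2 for $v=v_0$. Then $|\theta_t|\le\mu$ and $\|f(\mathcal A)v_0\|\le\sigma_1\cdots\sigma_r$. Define
$$
c^{(0)}=e_{k+1},\qquad c^{(t)}=Gc^{(t-1)}-\theta_tc^{(t-1)}\quad(1\le t\le r).
$$
The vector $c^{(t)}$ is supported on the groups $0,\dots,t$, so the recursion is well defined. The last entry of $c^{(r)}$ is $h_1\cdots h_r$. Lemma 3.1 with $\zeta=0$ and $\omega=\mu$ gives
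$$
\|c^{(t)}\|_*\le(3\mu)^t. \tag{3.6}
$$

Let $w_t=BVc^{(t)}$. For $c\in\mathbb C^p$ we have $VGc=Xc=A^{-1}(BVc-Ec)$. Therefore
$$
w_t=(BA^{-1}-\theta_tI)w_{t-1}-BA^{-1}Ec^{(t-1)},\qquad w_0=Bv_0.
$$
We solve this recurrence and use $f(BA^{-1})B=Bf(\mathcal A)$. By (3.5) and (3.6),
$$
\begin{aligned}
\|w_r\|&\le\|Bf(\mathcal A)v_0\|+\sum_{t=1}^r(2\mu)^{r-t}\mu\,\epsilon\,(3\mu)^{t-1}\\
&\le\|B\|\sigma_1\cdots\sigma_r+(3\mu)^r\epsilon.
\end{aligned}
$$

Finally, write $c^{(r)}=h_1\cdots h_r\,e_{p+1}+c'$ with $c'\in\mathbb C^p$. Then $\|c'\|_*\le(3\mu)^r$, and
$$
h_1\cdots h_r\,b+AXc'=w_r-Ec'.
$$
It follows that $h_1\cdots h_r\,\rho\le\|w_r\|+(3\mu)^r\epsilon$. Together with (2.3), this proves (3.4). The last assertion holds because $\rho$ is nonincreasing in $l$. ∎

The first term of (3.4) decays superlinearly in $r$ when the $\sigma_t$ tend to zero and the $h_t$ are bounded below. The second term grows geometrically, so the best window for the estimate balances the two. Apart from the constant 3, this growth is a property of the algorithm, as section 5 shows.

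## 4. The cost of the second phase

### 4.1. General pencils

To use (3.4) over a whole run, we need lower bounds for the products $\gamma_i$. Let $H_{22}^{(i)}$ be the trailing $d\times d$ block of $H_m^{(i)}$, and define
$$
g_i=\min\big\{\sigma_{\min}(H_k^{(i+1)}-\theta I):\ \theta\text{ an eigenvalue of }H_{22}^{(i)}\big\}.
$$
This computable quantity separates the retained Ritz values from those of the newly added directions. It plays the same part as the separation in the relaxation theory of [8, 15].

**Lemma 4.1.** *Let $\chi$ be the characteristic polynomial of $H_{22}^{(i)}$, and let $W$ be the leading $k\times k$ block of $Q$ in (2.2). For exact or inexact solves,*
$$
R_{i+1}\,e_k^T\chi(H_k^{(i+1)})=\gamma_iR_i\,e_k^TW. \tag{4.1}
$$
*In particular, $\gamma_i\ge g_i^{\,d}R_{i+1}/R_i$.*

*Proof.* Write $T=H_k^{(i+1)}$ and $H_{22}=H_{22}^{(i)}$, and let $Z$ consist of the last $d$ rows of $Q$. The last $d$ rows of $H_m^{(i)}Q=QT$ read $ZT-H_{22}Z=R_ie_1e_k^TW$. By induction,
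$$
ZT^t-H_{22}^tZ=R_i\sum_{a=0}^{t-1}H_{22}^a\,e_1e_k^TW\,T^{t-1-a}.
$$
Since $H_{22}$ is Hessenberg, $h_{m+1,m}^{(i)}e_d^TH_{22}^ae_1$ is zero for $a<d-1$ and equals $\gamma_i$ for $a=d-1$. Multiply the last display by $h_{m+1,m}^{(i)}e_d^T$, and sum over $0\le t\le d$ with the coefficients of $\chi$. Then $\chi(H_{22})=0$ and $h_{m+1,m}^{(i)}e_d^TZ=R_{i+1}e_k^T$ give (4.1).

The inequality follows from $\sigma_{\min}(\chi(T))\ge g_i^{\,d}$ and $\|W\|\le1$. ∎

For exact solves with $g_a\ge g>0$ in the window, Theorem 3.3 now gives, at $j=0$,
$$
s_p\le\frac{R_{i-l}}{R_i}\prod_{t=1}^{ld}\frac{\sigma_t}{g}. \tag{4.2}
$$
So when the singular values tend to zero, the angle decreases superlinearly unless IRA itself converges superlinearly.

*Remark 4.1.* Let $T_1$ and $T_2$ be the wanted and unwanted diagonal blocks in a Schur form of $\mathcal A$. Let $g_\infty$ be the minimum of $\sigma_{\min}(T_1-\theta I)$ over the field of values of $T_2$. Suppose that the ranges of $U_k^{(i)}$ and $U_k^{(i+1)}$ are within an angle $\vartheta$ of the wanted invariant subspace, and put $\eta=\vartheta\|\mathcal A\|+\|Y_m^{(i)}-\mathcal AU_m^{(i)}\|$. Then $H_k^{(i+1)}$ is within $O(\eta)$ of a matrix unitarily similar to $T_1$. Each eigenvalue of $H_{22}^{(i)}$ is within $\eta$ of a Rayleigh quotient of a vector orthogonal to $U_k^{(i)}$, and hence within $O(\eta)$ of the field of values of $T_2$. Thus $g_i\ge g_\infty-O(\eta)$.

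We measure the cost of a solve with tolerance $\delta'$ by
$$
D=\max\Big\{0,\ \log\frac{\|b-Ay_1\|}{\delta'\|b\|}\Big\}.
$$
The correction equation must be solved to relative tolerance $e^{-D}$. A solver that contracts the residual by a fixed factor per iteration therefore needs $O(1+D)$ iterations. Without the first phase, $D=\log(1/\delta')$. For the first $k$ solves of the run we take $y_1=0$.

Given $0<\delta<1$, put $L=\log(1/\delta)$ and
$$
l_\delta=\min\{l\ge1:\ \sigma_1\cdots\sigma_{ld}\le\delta\mu^{ld}\},\qquad r_\delta=(l_\delta+1)d.
$$

**Theorem 4.2.** *Consider a run of $n_c$ cycles, and hence $N=k+n_cd$ solves. Assume that*

1. *the tolerances are nondecreasing and the first one is $\delta$;*
2. *in cycle $i$ the window contains at least $\min\{i,l_\delta\}$ previous cycles;*
3. *$K\|B\|/\|b\|\le C_0$ at every step, where $C_0\ge1$;*
4. *$g_i\ge g$ in every cycle, where $0<g\le\mu$.*

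*Then every solve in a cycle $i\ge l_\delta$ satisfies*
$$
D\le r_\delta\log\frac{3\mu}{g}+\log\frac{R_{i-l_\delta}}{R_{i+1}}+\log(3C_0\sqrt N), \tag{4.3}
$$
*and the total cost satisfies*
$$
\sum D\le(k+r_\delta)L+r_\delta\Big(N\log\frac{3\mu}{g}+\log\frac{R_0}{R_{n_c}}\Big)+N\log(3C_0\sqrt N). \tag{4.4}
$$

*Proof.* Consider a solve with tolerance $\delta'$ in a cycle $i\ge l_\delta$. Each earlier Arnoldi step appended a column of norm at most $\delta'\|B\|$ to $BU-AY$. Each restart multiplied this matrix by $Q$, which does not increase its Frobenius norm. Hence $\epsilon\le\sqrt N\delta'\|B\|$.

Apply Theorem 3.4 with the window $l_\delta$. Since $\sigma_t\le\mu$ and $r\ge l_\delta d$, we have $\sigma_1\cdots\sigma_r\le\delta'\mu^r$. Therefore
$$
\frac{\|b-Ay_1\|}{\delta'\|b\|}\le3C_0\sqrt N\prod_{t=1}^r\frac{3\mu}{h_t}.
$$
Every factor $3\mu/h_t$ exceeds one, so we may extend the product to the end of cycle $i$. This gives
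$$
D\le\log(3C_0\sqrt N)+\sum_{a=i-l_\delta}^{i}\log\frac{(3\mu)^d}{\gamma_a}. \tag{4.5}
$$
By Lemma 4.1, the $a$th term is at most $d\log(3\mu/g)+\log(R_a/R_{a+1})$. The sum telescopes, and (4.3) follows.

Every solve has $D\le L$, since $\|b-Ay_1\|\le\|b\|$. The solves before cycle $l_\delta$ thus contribute at most $(k+r_\delta)L$. When (4.5) is summed over the remaining solves, each of the positive terms indexed by $a=0,\dots,n_c-1$ occurs at most $r_\delta$ times. Telescoping again proves (4.4). ∎

The theorem covers fixed tolerances, and relaxed tolerances that do not decrease. We now specialize it to algebraic decay of the singular values, which is typical of inverses of elliptic operators.

**Corollary 4.3.** *Fix $k$, $m$, $\alpha>0$, and $C\ge1$. In Theorem 4.2, suppose that*
$$
\sigma_t\le Ct^{-\alpha},\qquad \mu=C_0=C,\qquad g=1/C,\qquad N\le CL,\qquad R_{n_c}\ge\delta R_0/C.
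$$
*Then, as $\delta\to0$ and uniformly in the order of the matrices,*
$$
r_\delta=O(L/\log L),\qquad \sum D=O(L^2/\log L).
$$
*If also $R_{i+1}\ge R_i/C$ for all $i$, then $D=O(L/\log L)$ for every solve from cycle $l_\delta$ on. For a fixed tolerance, the first phase of these solves leaves a relative residual at most $\delta^{\,1-O(1/\log L)}$.*

*Proof.* We have $\sigma_1\cdots\sigma_r\le\mu^r(r!)^{-\alpha}$, so Stirling's formula gives $r_\delta\le(1+o(1))L/(\alpha\log L)$. Insert this in (4.3) and (4.4). ∎

### 4.2. Hermitian operators

For Hermitian $\mathcal A$ and exact solves, the products $\gamma_i$ can be bounded below without any assumption on the later course of the iteration. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal A$. Let $\hat s_i$ denote $s_p$ at step $(i,0)$ for the window $l=2$.

**Theorem 4.4.** *Let $\mathcal A$ be Hermitian, let the solves be exact, and let each restart retain the $k$ largest Ritz values. Suppose that cycle 0 does not break down and that $H_k^{(0)}-\lambda_{k+1}I$ is positive definite. Then no later cycle breaks down, and the positive numbers $\Phi_i=\gamma_i^2\det(H_k^{(i)}-\lambda_{k+1}I)$ satisfy*
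$$
\Phi_i\le(1-\hat s_{i+2}^{\,2})\,\Phi_{i+1}. \tag{4.6}
$$
*Consequently $\gamma_i\ge\gamma_*$, where $\gamma_*^2=\Phi_0/\prod_{t=1}^k(\lambda_t-\lambda_{k+1})$, and*
$$
s_p\le\frac{\|\mathcal A\|^{d-j}\,\sigma_1\cdots\sigma_r}{\gamma_*^{\,l+1}},\qquad \sum_{i\ge2}\hat s_i^{\,2}\le2\log\frac{\|\mathcal A\|^d}{\gamma_*}. \tag{4.7}
$$

*Proof.* Put $S_i=H_k^{(i)}-\lambda_{k+1}I$. Assume inductively that $S_i\succ0$ and that cycle $i$ has been completed. By Cauchy interlacing, the discarded Ritz values are at most $\lambda_{k+1}$. Hence $H_m^{(i)}-\lambda_{k+1}I\preceq QS_{i+1}Q^*$. The leading $k\times k$ block of this inequality is $S_i\preceq WS_{i+1}W^*$. Therefore $W$ is nonsingular, $S_{i+1}\succ0$, and
$$
\det S_i\le|\det W|^2\det S_{i+1}\le\sigma_{\min}(W)^2\det S_{i+1}. \tag{4.8}
$$

By a dimension count, there is a unit vector $z=U_k^{(i)}a+\beta u_{k+1}^{(i)}$ orthogonal to $U_k^{(i+1)}$. Its coordinate vector $\hat z$ in the basis $U_m^{(i)}$ is orthogonal to $Q$, so $QQ^*+\hat z\hat z^*\preceq I$. The leading block gives $WW^*+aa^*\preceq I$. Hence
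$$
|\beta|^2=1-\|a\|^2\ge\sigma_{\min}(W)^2>0. \tag{4.9}
$$

Let $v'=u_{m+1}^{(i)}=u_{k+1}^{(i+1)}$. The Hessenberg structure of cycle $i$ shows that $v'^*\mathcal A^tz=0$ for $t<d$, and that $v'^*\mathcal A^dz=\beta\gamma_i$. Because $\mathcal A$ is Hermitian, $z$ is orthogonal to
$$
\mathcal S=\operatorname{range}(U_k^{(i+1)})+\mathcal K_d(\mathcal A,v')
$$
but not to $\mathcal A^dv'$. A breakdown in cycle $i+1$ would put $\mathcal A^dv'$ in $\mathcal S$, so none occurs.

Thus $\mathcal S=\operatorname{range}(U_m^{(i+1)})$ and $\mathcal A^dv'\in\gamma_{i+1}v''+\mathcal S$, where $v''=u_{k+1}^{(i+2)}$. Taking the inner product with $z$ gives
$$
|\beta|\gamma_i=\gamma_{i+1}|z^*v''|.
$$
The unit vector $z$ lies in the span of the window that defines $\hat s_{i+2}$, so $|z^*v''|^2\le1-\hat s_{i+2}^{\,2}$. Combining these facts with (4.8) and (4.9) proves (4.6).

Interlacing also gives $\det S_i\le\prod_{t\le k}(\lambda_t-\lambda_{k+1})$. Since $\Phi_i\ge\Phi_0$, we obtain $\gamma_i\ge\gamma_*$. The first bound in (4.7) follows from (3.3), because $h_1\cdots h_r\ge\gamma_{i-l}\cdots\gamma_i/\|\mathcal A\|^{d-j}$. For the second, sum the inequalities $\hat s_{i+2}^{\,2}\le\log(\Phi_{i+1}/\Phi_i)$ and use $\gamma_i\le\|\mathcal A\|^d$. ∎

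The second bound in (4.7) needs no decay of the singular values. It shows that, in this setting, two stored cycles suffice for the angle at the start of a cycle to tend to zero.

## 5. Sharpness of the bounds

In this section $B=I$ and $z_0=0$. We begin with the first term of (3.4).

**Example 5.1.** Let $\mathcal Ae_t=w_te_{t+1}$, with indices taken modulo the order $n$, where
$$
w_{k+1}\ge\cdots\ge w_n\ge w_1\ge\cdots\ge w_k>0.
$$
Start from $e_1$ and solve exactly. In each cycle $i$ with $k+(i+1)d<n$, all Ritz values are zero, and the restart keeps the last $k$ basis vectors. For $l=i$ we get $v_t=e_{k+t+1}$, $h_t=\sigma_t$, and $\rho=s_p=1$. Equality therefore holds in (3.3) and, for the least squares first phase, in (3.4).

The singular values in this example can decay arbitrarily fast, while $g_i=0$. Thus decay of the singular values alone does not make the angle small.

The next theorem shows that errors in the stored solutions can be amplified geometrically, even when $A$ is symmetric positive definite and every solution is stored.

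**Theorem 5.2.** *Fix $m>k\ge1$. There are constants $c,\delta_0>0$, depending only on $k$ and $m$, with the following property. Let $0<\delta<\delta_0$, and let $1\ge\tau_1\ge\cdots\ge\tau_q>0$ satisfy*
$$
\tau_1\cdots\tau_q\ge68^q\sqrt\delta. \tag{5.1}
$$
*Then there are a symmetric positive definite $A$ and a run of $n_c=\lfloor cL\rfloor$ cycles, retaining the Ritz values of largest modulus, in which every inner relative residual equals $\delta$ and*

1. *$\sigma_1\le31$, $\sigma_{m+1+t}\le5\tau_t$ for $t\le q$, and the remaining singular values are as small as we please;*
2. *$\|Y_t^{(i)}\|\le32$, $g_i\ge c$, $R_{i+1}\ge cR_i$, and $R_{n_c}\ge\delta R_0$;*
3. *$\rho>2^q\delta$ at every step with $id+j\ge q$, for every window.*

*Proof.* We construct an exact run, prove a lower bound for a regularized distance in that run, and then realize this distance by inexact solves.

*Step 1: An exact run.* Put $\eta=1/(8k+16)$. Let $S$ be the symmetric tridiagonal matrix of order $m+1$ whose off-diagonal entries are $\eta$, whose first $k$ diagonal entries are $30.5$, and whose other diagonal entries are $30$. Then $\|S-30I\|\le1$.

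Let $J$ be the symmetric tridiagonal matrix of order $q$ with $J_{tt}=3\tau_t$ and $J_{t,t+1}=\tau_{t+1}$. Diagonal dominance gives $\operatorname{diag}(\tau_t)\preceq J\preceq5\operatorname{diag}(\tau_t)$. Run exact IRA with
$$
\mathcal A_0=S\oplus J,\qquad u_1=\sqrt{1-\delta}\,e_1\oplus\sqrt\delta\,e_1.
$$
The eigenvalues of $\mathcal A_0$ satisfy $\lambda_t\le30.5+2\eta$ for $t\le k$, and $\lambda_{k+1}\le30+2\eta$.

The coefficients of cycle 0 are continuous functions of the moments $u_1^*\mathcal A_0^tu_1$, $t\le2m$. As $\delta\to0$ they therefore tend to the entries of $S$, uniformly in $J$. In the limit we have
$$
\gamma_0=\eta^d,\qquad H_k^{(0)}\succeq(30.5-2\eta)I,\qquad \operatorname{tr}H_k^{(0)}=30.5k.
$$
For small $\delta$, Theorem 4.4 applies and bounds all $\gamma_i$ below by a positive constant. Hence all the entries $h_t$ are at least some $h_*>0$ that depends only on $k$ and $m$.

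The retained Ritz values are nondecreasing in $i$, by interlacing. The trace of a compression of $\mathcal A_0$ to $k+1$ dimensions is at most $\lambda_1+\cdots+\lambda_{k+1}$. So every eigenvalue of $H_{22}^{(i)}$ is at most
$$
\lambda_1+\cdots+\lambda_{k+1}-\operatorname{tr}H_k^{(0)}\le30+2(k+1)\eta+o(1).
$$
It follows that $g_i\ge\frac12-2(k+2)\eta-o(1)=\frac14-o(1)$. By (4.8), $\sigma_{\min}(W)$ is bounded below by a constant, and then so is $R_{i+1}/R_i$ by (4.1).

Let $\Pi$ be the projector onto the block of $J$, and let $U$ be the current basis. Initially $\|\Pi U\|_F=\sqrt\delta$. A restart does not increase this norm. An Arnoldi step appends a vector $u$ with $\|\Pi u\|\le(5+31)\|\Pi U\|_F/h_*$. For small $c$ and $\delta_0$, we therefore have $\|\Pi U\|\le1/30$ throughout the first $\lfloor cL\rfloor$ cycles.

Consequently $\|(\mathcal A_0-30I)U\|\le2$, and in particular $h_t\le2$. Lemma 3.1 with $\zeta=30$ and $\omega=2$ now gives
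$$
21\|x\|_*\le\|Gx-\theta x\|_*\le34\|x\|_*\qquad(x\in\mathbb C^p,\ 0\le\theta\le5). \tag{5.2}
$$

*Step 2: A regularized distance.* Take the full window $l=i$, with $r\ge q$. We claim that every $a\in\mathbb C^{p+1}$ with last entry 1 satisfies
$$
\|Va\|^2+\delta^2(\|a\|^2-1)>4^q\delta^2. \tag{5.3}
$$
Suppose that some $a$ violates (5.3). Then $\|Va\|\le2^q\delta$.

Since $G$ is unreduced, $a=f(G)e_1$ for a polynomial $f$ of degree $p$, and $Va=f(\mathcal A_0)u_1$. The expression $f(G)e_1$ makes sense because $G^te_1\in\mathbb C^p$ for $t<p$. Let $\pi_t$ be the characteristic polynomial of the leading $t\times t$ block of $J$, with $\pi_0=1$. Its zeros lie in $[0,5]$. Write
$$
f=\pi_qf_1+\sum_{t=0}^{q-1}\beta_t\pi_t.
$$
We have $\pi_q(J)=0$ and $\pi_t(J)e_1=\tau_2\cdots\tau_{t+1}e_{t+1}$ for $t<q$. The block of $Va$ belonging to $J$ is thus
$$
\sqrt\delta\sum_{t<q}\beta_t\tau_2\cdots\tau_{t+1}e_{t+1}.
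$$
By (5.1), $|\beta_t|\le2^q\delta/(68^q\delta)=34^{-q}$. The upper bound in (5.2) then gives
$$
\Big\|\sum_{t<q}\beta_t\pi_t(G)e_1\Big\|_*\le34^{-q}\sum_{t<q}34^t\le1.
$$

The vector in the last display has last entry zero, so $\pi_q(G)f_1(G)e_1$ has last entry 1. The last nonzero entry of $f_1(G)e_1$ therefore lies in group $r-q$ and equals $1/(h_{r-q+1}\cdots h_r)\ge2^{-q}$. The lower bound in (5.2) yields
$$
\|a\|_*\ge21^q\,2^{(r-q)/2}\,2^{-q}-1\ge2^{r/2}(7^q-1).
$$
By (3.1), $\|a\|\ge(7^q-1)/\sqrt2\ge4^q$. Hence $\delta^2(\|a\|^2-1)>4^q\delta^2$, a contradiction. This proves (5.3).

*Step 3: The inexact run.* Let $N=k+n_cd$ and $A=\mathcal A_0^{-1}\oplus\Lambda I_N$, and start from $u_1\oplus0$. If the $t$th right-hand side is $u$, let the inner solver return
$$
y=A^{-1}\big(u-\delta(0\oplus e_t)\big).
$$
Its relative residual is exactly $\delta$, so it meets the stopping criterion of Algorithm 1.

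The exact run has no breakdown, and its retained Ritz values are strictly larger than the discarded ones. The finitely many steps of the inexact run therefore converge to those of the exact run as $\Lambda\to\infty$. For the full window, $AX$ tends to
$$
\begin{bmatrix}V_p\\-\delta\,[e_1,\dots,e_p]\end{bmatrix},
$$
where $V_p$ belongs to the exact run. This matrix has full column rank. Hence $\rho^2$ tends to the minimum over $a$ of the left side of (5.3).

For large $\Lambda$, assertion 3 follows for the full window, and then for all shorter ones. Assertions 1 and 2 follow from Step 1 and continuity, after decreasing $c$ if necessary. For the last inequality in assertion 2, note that $c^{\,cL}\ge e^{-L}=\delta$. ∎

Now take $\tau_t=t^{-\alpha}$. Condition (5.1) allows $q\sim L/(2\alpha\log L)$. With the least squares first phase and full windows, the run satisfies all hypotheses of Corollary 4.3, with $C$ depending only on $k$, $m$, and $\alpha$. All but $k+q$ of its $N$ solves have $D\ge q\log2$, and $N$ is of order $L$. For this first phase, the worst-case orders $L/\log L$ per solve and $L^2/\log L$ in total are therefore exact.

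## 6. Conclusions

We have given an exact formula for the angle that governs the two-phase strategy under exact solves, and a residual bound that remains valid under inexact solves. Under the hypotheses of Corollary 4.3, the second phase supplies on average only a fraction $O(1/\log L)$ of the $L$ digits that the initial tolerance demands. For the least squares first phase, no better order holds in general.

The constants in our estimates have not been optimized. For non-Hermitian pencils, the cost bound assumes a separation condition that we have not derived from the starting vector. Example 5.1 shows that some condition beyond decay of the singular values is needed.
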